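# A Colouring Proof of the Strengthened Clique-Family Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Ventura derived the *strengthened clique-family* inequalities for the stable set polytope by mixed-integer rounding. We prove their validity, for every graph, by a single count. The cliques of the family are listed in a suitable order and coloured black and white periodically. The right-hand side is then the number of black cliques, and the coefficient of each vertex of the stable set is at most the number of black cliques containing it. No rounding lemma, induction or case distinction is needed.

**Keywords:** stable set problem; polyhedral combinatorics; colouring arguments

## 1 Introduction

Consider a finite simple graph $G=(V,E)$. A *clique* is a set of pairwise adjacent vertices, and a *stable set* is a set of pairwise non-adjacent vertices. The *stable set polytope* STAB($G$) is the convex hull of the incidence vectors $x\in\{0,1\}^V$ of the stable sets.

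Oriolo [11] associated valid inequalities for STAB($G$) with families of cliques. These *clique-family* inequalities are the main ingredient in the linear description of STAB($G$) for quasi-line graphs [3]. They were strengthened by Pêcher and Wagler [12], and again by Letchford and Ventura [6], who obtained the *strengthened clique-family* (SCF) inequalities.

The proof in [6] is brief because it invokes the validity of mixed-integer rounding (MIR). Once the clique inequalities have been added up, what remains to be proved is precisely an instance of that result. Here we give a direct proof, which uses only the fact that a clique and a stable set share at most one vertex. It also explains the coefficients, since each of them counts something.

Section 2 recalls the inequalities and the existing proofs. Section 3 contains the new proof, two by-products and an example. Section 4 raises two questions.

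Throughout, $C_1,\dots,C_p$ are cliques of $G$, not necessarily maximal or distinct, $q$ is a positive integer, and $r=p \bmod q$. For $v\in V$, we write $\mu_v$ for the number of indices $j$ with $v\in C_j$, and $r_v$ for $\mu_v \bmod q$. Finally, $t^+$ stands for $\max\{0,t\}$.

## 2 Literature Review

We recall only what is needed to compare the proofs and to assign credit. None of it is used in the proof of Theorem 1.

### 2.1 Clique-family inequalities and their strengthenings

All three inequalities mentioned above have right-hand side $(q-r)\lfloor p/q\rfloor$. They differ in the coefficient of $x_v$.

- In Oriolo's inequality [11], it is $q-r$ if $\mu_v\ge q$, it is $q-r-1$ if $\mu_v=q-1$, and it is zero otherwise.
- In the Pêcher–Wagler inequality [12], it is $(\min\{\mu_v,q\}-r)^+$.
- In the SCF inequality [6], it is $(q-r)\lfloor \mu_v/q\rfloor+(r_v-r)^+$.

Theorem 1 of [6] states that the SCF inequality is valid when the cliques are maximal, $2\le q<p/2$ and $r\neq0$. For Oriolo's weaker inequality, a proof by repeated Chvátal–Gomory rounding appears in [13].

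### 2.2 Proofs by mixed-integer rounding

Letchford and Ventura sum the clique inequalities to get $\sum_v\mu_vx_v\le p$, divide by $q$, apply the MIR formula [5, 10], and rescale. There are two standard ways to make this self-contained.

The first uses a disjunction (see [2, 7]), and gives the simplest earlier proof known to us. Put $k=\lfloor p/q\rfloor$ and $T=\{v: r_v>r\}$. For an incidence vector $x$, introduce

$$z=\sum_{v\in V}\lfloor\mu_v/q\rfloor x_v+\sum_{v\in T}x_v,\qquad y=\sum_{v\in T}(q-r_v)x_v .$$

One verifies that $qz-y\le\sum_v\mu_vx_v\le p$, and that the left-hand side of the SCF inequality equals $(q-r)z-y$. If $z\le k$, this is at most $(q-r)k$ because $y\ge0$. Otherwise, integrality gives $z\ge k+1$, and then

$$(q-r)z-y\le p-rz\le p-r(k+1)=(q-r)k.$$

The second way is to show that the coefficient, as a function of $\mu_v$, is non-decreasing and superadditive (see [9]). The usual verification distinguishes cases according to the sizes of two remainders and of their sum. After normalisation, the same function is a well-known *dual-feasible function* [1].

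### 2.3 Periodic colourings

Bounding a packing by colouring the board periodically is an old device from tiling problems [4].

The work closest to our count comes from real-time scheduling. Mok, Feng and Chen [8] study the least amount of time for which a periodically available resource can be used within a window of given length. Such a *least supply function* is superadditive, because windows can be placed end to end. Wandeler and Thiele [14] use this function for a resource with one available slot per cycle. With cycle length $q$, slot length $q-r$ and window length $\mu_v$, its value is the SCF coefficient.

The window count below is therefore not new in itself. Our contribution is to apply it to a suitably ordered clique family, where it replaces the rounding argument altogether. We have not found this proof in the literature.

## 3 The Colouring Argument

The proofs are in Subsection 3.1, and Subsection 3.2 illustrates the main one.

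### 3.1 Theoretical results

The following statement includes Theorem 1 of [6]. The side conditions imposed there play no part.

**Theorem 1 (Letchford and Ventura)** *For any cliques $C_1,\dots,C_p$ of $G$ and any positive integer $q$, the inequality*

$$\sum_{v\in V}\Big((q-r)\lfloor \mu_v/q\rfloor+(r_v-r)^+\Big)x_v\;\le\;(q-r)\lfloor p/q\rfloor \tag{1}$$

*is valid for STAB($G$).*

PROOF. Let $S$ be a stable set. No clique contains two vertices of $S$, so we can list the $p$ cliques in such a way that those containing each $v\in S$ form a block of $\mu_v$ consecutive entries, and these blocks are disjoint. Colour the list with the repeating pattern "$r$ white, then $q-r$ black". The list consists of $\lfloor p/q\rfloor$ full periods followed by $r$ white entries, so the right-hand side of (1) is the number of black entries.

In this pattern, any $q$ consecutive positions include exactly $r$ white ones, and so any shorter stretch includes at most $r$. Cutting the block of $v$ into $\lfloor\mu_v/q\rfloor$ pieces of length $q$ and one of length $r_v$, we see that it has at least $(q-r)\lfloor \mu_v/q\rfloor+(r_v-r)^+$ black entries. Summing over $v\in S$ gives (1) for the incidence vector of $S$. □

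Compared with Subsection 2.2, the set $T$, the quantities $y$ and $z$, the identity linking them to (1) and the disjunction have all disappeared, and there is no superadditivity to verify. Nor does the formula have to be known in advance, since the count produces it.

The other general result of [6], that (1) dominates the Pêcher–Wagler inequality, can be read from the same pattern.

**Proposition 1** *The coefficient of $x_v$ in (1) is at least $(\min\{\mu_v,q\}-r)^+$. It is strictly larger if and only if $\mu_v>q+r$.*

PROOF. The coefficient in (1) is the number of black positions among the first $\mu_v$ positions of the pattern. The quantity $(\min\{\mu_v,q\}-r)^+$ counts only those that lie in the first period. The first black position outside that period is $q+r+1$. □

(In the accepted version of [6], the threshold is given as $2q-r$ instead of $q+r$. This does not affect the dominance claimed there.)

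Applied to the real line, the colouring also proves the classical pure-integer MIR inequality on which [6] relies. We write $\phi(t)=t-\lfloor t\rfloor$.

**Proposition 2** *Let $\alpha\in\mathbb R^n$, $\beta\in\mathbb R$ and $f=\phi(\beta)$. Every $x\in\mathbb Z^n_+$ with $\alpha^Tx\le\beta$ satisfies*

$$\sum_{i=1}^n\Big((1-f)\lfloor\alpha_i\rfloor+(\phi(\alpha_i)-f)^+\Big)x_i\;\le\;(1-f)\lfloor\beta\rfloor. \tag{2}$$

PROOF. Colour a real number $t$ white if $\phi(t)<f$, and black otherwise. Let $b(t)$ be the integral from $0$ to $t$ of the indicator function of the black set. Then $b$ is non-decreasing, $b(0)=0$, and $b(\beta)$ is the right-hand side of (2).

Every unit interval has white length $f$. Hence, from any starting point, a move by $\lfloor\alpha_i\rfloor$ changes $b$ by exactly $(1-f)\lfloor\alpha_i\rfloor$, and a further move by $\phi(\alpha_i)$ raises it by at least $(\phi(\alpha_i)-f)^+$. Now start at $0$ and, for each $i$, make $x_i$ moves by $\alpha_i$. The walk ends at $\alpha^Tx$, so the left-hand side of (2) is at most $b(\alpha^Tx)\le b(\beta)$. □

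### 3.2 An example

We illustrate the proof of Theorem 1 on Example 2 of [6].

**Example 1:** Take vertices $1,\dots,32$ and $1',\dots,32'$, with labels read modulo 32. Two unprimed vertices are adjacent if their cyclic distance is at most 4, and two primed vertices if it is at most 8. In addition, $j$ is adjacent to $j',\dots,(j+12)'$. Use the $p=32$ cliques

$$\{j,\dots,j+4\}\cup\{(j+4)',\dots,(j+12)'\},$$

with $q=5$ and $r=2$. An unprimed vertex lies in 5 cliques and a primed vertex in 9. For the stable set $\{1',10',19',20\}$, the coloured list is

$$\underbrace{\circ\circ\bullet\bullet\bullet\circ\circ\bullet\bullet}_{1'}\;\;\underbrace{\bullet\circ\circ\bullet\bullet\bullet\circ\circ\bullet}_{10'}\;\;\underbrace{\bullet\bullet\circ\circ\bullet\bullet\bullet\circ\circ}_{19'}\;\;\underbrace{\bullet\bullet\bullet\circ\circ}_{20}$$

There are 18 black entries. Wherever it is placed, a block of length 5 covers three of them, and a block of length 9 covers at least five. Thus

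$$3\sum_{j=1}^{32}x_j+5\sum_{j=1}^{32}x_{j'}\le18$$

is valid, and the stable set shown satisfies it with equality. □

## 4 Some Open Questions

Periodicity enters the proof of Theorem 1 only when the black entries are counted. Any colouring of the positions $1,\dots,p$ gives a valid inequality in the same way: the right-hand side is the number of black positions, and the coefficient of $x_v$ is the least number of black positions among $\mu_v$ consecutive ones. We leave open which other colourings yield facets of STAB($G$) that are not SCF inequalities.

Letchford and Ventura also ask for an effective separation algorithm for the SCF inequalities. We do not know whether the colouring interpretation helps with that problem.
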